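# Consistency of Bayesian Quadrature Optimization with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Quadrature Optimization (BQO) is a knowledge-gradient method for maximizing a sum or integral of an expensive function. Existing consistency proofs assume that the hyperparameters of the Gaussian process are known, although implementations learn them from the data. We remove this assumption. For a class of kernels containing all Matérn kernels, fully Bayesian BQO is consistent under every hyperprior that makes the supremum norm of the objective integrable. For Matérn kernels of fixed smoothness with parameters in a compact set, BQO with maximum likelihood or MAP refitting samples densely, and its samples identify the optimum, for every value of the true hyperparameters. These results allow integrals over unbounded sets, noisy or exact evaluations, and local optimization of the acquisition function. Some condition on the kernel is needed: the known theorem can fail once the hyperprior has two atoms. We also give a moment-matched variant of BQO that is consistent under a second-moment condition alone.

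## 1 Introduction

We study the black-box problem

$$\max_{x\in A}G(x),\qquad G(x):=\int_W F(x,w)\,p(dw),\tag{1}$$

where $A\subset\mathbb R^d$ is compact and has at least two points, $W\subset\mathbb R^\ell$ is closed, and $p$ is a known probability measure. The integrand $F$ is expensive. It is observed one point at a time, exactly or with Gaussian noise. Three cases are of interest:

1. $W$ is finite, as when $w$ indexes cross-validation folds.
2. $W$ is infinite and possibly unbounded, as when $w$ is a random input to a simulator.
3. $W$ is a single point, which is ordinary Bayesian optimization.

Toscano-Palmerin and Frazier (2018) introduced BQO for (1). In the third case it is the knowledge-gradient (KG) policy. Their main theorem says that the posterior mean $a_N$ of $G$ after $N$ evaluations satisfies

$$\lim_{N\to\infty}E\big[\max_A a_N\big]=E\big[\max_A G\big].\tag{2}$$

It assumes that $A$ is a box, $W$ is finite, the prior is centered with an isotropic $C^1$ kernel, and the noise variance is continuous and positive. It also assumes that the hyperparameters $\theta$ are known. This last assumption excludes their own Algorithm 1, which averages the value of information over the posterior of $\theta$. It also excludes refitting $\theta$ by maximum likelihood.

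**Potential Solution Approaches:** One might condition on the true $\theta$ and reuse the known proofs. This meets two obstacles. First, those proofs show that an observer who knows $\theta$ learns $G$ up to a constant, and an observer who does not know $\theta$ may fail to do so. Second, they rely on the posterior mean being a martingale, which fails at an estimated $\theta$. The value of information has Gaussian decay in the gaps of the posterior mean, so a drift of order $\sqrt{\log n}$ could already suppress exploration. Forced exploration would avoid both obstacles, but it changes the policy.

**Contributions:** We prove the following.

- Fully Bayesian BQO satisfies (2), and converges almost surely, when the reproducing kernel Hilbert spaces (RKHSs) of the kernels contain bump functions (Theorem 1). The mean, variance, length scales, task covariances, smoothness and noise level may all be unknown. If $\theta$ is known, the bump condition is not needed, so the theorem contains both consistency theorems of Toscano-Palmerin and Frazier.
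- In regular parametric families, BQO samples densely for *every* true $\theta$ when the hyperparameters come from maximum likelihood, MAP estimation or finitely many posterior draws (Theorem 2). The main step, Lemma 8, shows that under any adaptive design the posterior mean is $o(\sqrt{\log n})$, uniformly over all hyperparameters that the likelihood has not rejected.
- Equation (2) can fail for a mixture of two priors that each satisfy the hypotheses of the original theorem (Proposition 2).
- A moment-matched acquisition function, equal to BQO's when $\theta$ is known, is consistent without the bump condition (Theorem 3).

None of the three theorems requires global maximization of the acquisition function.

**Detailed Discussion of Related Work:** Frazier et al. (2009) proved consistency of KG on finite sets. Bect et al. (2019) proved it for all continuous Gaussian processes on compact spaces, allowing a vanishing optimization error. Buckingham et al. (2024, Theorem 3.2) extended that argument to two-stage problems, which include (1) with compact $W$. Theirs is the strongest consistency result for (1) that we know of. All three papers assume known hyperparameters. Our proof of Theorem 1 begins with the telescoping argument of Bect et al. Our bump condition is a version of the no-empty-ball property of Vazquez and Bect (2010).

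Estimated hyperparameters have been studied for other acquisition functions. Locatelli (1997) and Bull (2011) showed that expected improvement with an estimated scale can fail on particular functions. Bull also gave a modified estimator that restores convergence, and we use a Gaussian tail lower bound in the same way as he does. Wang and de Freitas (2014) and Berkenkamp et al. (2019) analyze methods that adjust the estimates to enlarge the function class. Wang (2026) treats GP-UCB with estimated covariance parameters. Takeno (2026) bounds the regret of a different one-step lookahead policy with a known kernel.

Lemma 8 combines a change of measure with a union bound, a device familiar from minimum complexity estimation (Barron and Cover, 1991). A similar $\log n$ cost of adaptivity appears in the regression theory of Lai and Wei (1982). Moment matching has been used in ranking and selection (Zhang and Song, 2016) and in fully Bayesian active learning (Riis et al., 2022).

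§2 gives the model and §3 the algorithms. §4 bounds the value of information. §5 states the consistency results, §6 applies them to common kernels, and §7 concludes. Proofs are in the appendix.

## 2 Statistical Model

Write $u=(x,w)$, $U=A\times W$ and $U_0=A\times\operatorname{supp}p$. Fix a probability measure $\rho_A$ with support $A$, and put $\rho=\rho_A\otimes p$ and $\bar G=\int G\,d\rho_A$. For $f:A\to\mathbb R$, let $\|f\|=\sup|f|$ and $\operatorname{osc}f=\sup f-\inf f$.

The hyperparameter $\theta$ lies in a standard Borel space $\Theta$. Under $P_\theta$, $F$ is a Gaussian process on $U$ with continuous paths, mean $\mu_0(\cdot;\theta)$ and kernel $\Sigma_0(\cdot,\cdot;\theta)$. Evaluating at $u_i$ returns

$$y_i=F(u_i)+\lambda(u_i;\theta)^{1/2}e_i,$$

where $\lambda\ge0$ and the $e_i$ are independent standard normals, independent of $F$. The functions $\mu_0,\Sigma_0,\lambda$ are jointly measurable. We assume throughout that, for each $\theta$,

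$$S_\theta^2:=1+\sup_u\big[\Sigma_0(u,u;\theta)+\lambda(u;\theta)\big]<\infty,\qquad E_\theta\int F^*\,dp<\infty,$$

where $F^*(w)=\sup\{|F(x,w')|:(x,w')\in U,\ |w'-w|\le2\}$. The second condition is automatic if $W$ is compact or $F$ is the restriction of a continuous stationary process. It makes $G$ continuous. When $\theta$ is drawn from a hyperprior $\pi$, we write $P$ and $E$ for the joint law.

A policy may randomize, using independent seeds. Let $H_n$ be the $\sigma$-algebra generated by the first $n$ points and observations and by the seeds used up to the $n$th fit of the hyperparameters. Let $H_\infty=\bigvee_nH_n$. The point $u_{n+1}$ is a measurable function of this history and a fresh seed.

Under $P_\theta$, the posterior of $F$ is Gaussian and is computed as if the points had been fixed in advance (Bect et al., 2019, §2.3). We denote its moments by $E_n,\operatorname{Var}_n,\operatorname{Cov}_n$, and put

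$$a_n(x;\theta)=E_nG(x),\qquad v_n(x;\theta)=\operatorname{Var}_nG(x).$$

Under a hyperprior we also write $a_n(x)=E[G(x)\mid H_n]$, without the argument $\theta$.

We use two standard facts. Let $m$ be a linear combination of point masses, measures $\delta_x\otimes p$, and $\rho$, and let $X=\int F\,dm$. First,

$$\operatorname{Var}_nX=\min_{c\in\mathbb R^n}\operatorname{Var}_\theta(X-c^Ty_{1:n}),\tag{3}$$

where the points are treated as fixed on the right. A minimizer $c$ gives $E_nX=E_\theta X+c^T(y_{1:n}-\mu_0(u_{1:n};\theta))$. Second, if $g$ lies in the RKHS $\mathcal K_\theta$ of $\Sigma_0(\cdot,\cdot;\theta)$, whose norm we write $\|\cdot\|_\theta$, then

$$\Big|\int g\,dm\Big|\le\|g\|_\theta\,(\operatorname{Var}_\theta X)^{1/2}.\tag{4}$$

## 3 Conceptual Description of the BQO Algorithm

Define

$$s_n(u;\theta)^2=\operatorname{Var}_nF(u)+\lambda(u;\theta),\qquad \tilde\sigma_n(x,u;\theta)=\frac{\operatorname{Cov}_n(G(x),F(u))}{s_n(u;\theta)},$$

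with $0/0=0$. Gaussian conditioning gives

$$a_{n+1}(x;\theta)-a_n(x;\theta)=\tilde\sigma_n(x,u_{n+1};\theta)Z_{n+1},\qquad v_n(x;\theta)-v_{n+1}(x;\theta)=\tilde\sigma_n(x,u_{n+1};\theta)^2.\tag{5}$$

Here $Z_{n+1}$ is the standardized prediction error. Under $P_\theta$ it is standard normal given $(H_n,u_{n+1})$, unless $s_n(u_{n+1};\theta)=0$, in which case we set it to zero.

For $a,b\in C(A)$ and a standard normal $Z$, let $h(a,b)=E\max_A(a+bZ)-\max_Aa$. The value of information and the acquisition function are

$$V_n(u;\theta)=h\big(a_n(\cdot;\theta),\tilde\sigma_n(\cdot,u;\theta)\big),\qquad \alpha_n(u)=\int V_n(u;\theta)\,\pi_n(d\theta),\tag{6}$$

where $\pi_n$ is an $H_n$-measurable probability measure on $\Theta$. In *fully Bayesian* BQO, $\pi_n$ is the posterior of $\theta$. In *plug-in* BQO, it is a point mass at an estimate.

We call a policy BQO if, after an arbitrary initial design of fixed size,

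$$E[\alpha_n(u_{n+1})\mid H_n]\ \ge\ c_0\int\alpha_n\,d\rho-\varepsilon_n\tag{7}$$

for a constant $c_0>0$ and deterministic $0\le\varepsilon_n\to0$. The expectation is over the fresh seed. Exact maximization satisfies (7). So does any monotone ascent method started from one point drawn from $\rho$.

We also consider a variant that integrates out $\theta$ before applying $h$. Let

$$\bar s_n(u)^2=\operatorname{Var}(F(u)\mid H_n)+E[\lambda(u;\theta)\mid H_n],\qquad \tau_n(x,u)=\frac{\operatorname{Cov}(G(x),F(u)\mid H_n)}{\bar s_n(u)},$$

with $\tau_n=0$ when $\bar s_n\in\{0,\infty\}$. *Moment-matched* BQO is any policy satisfying (7) with $\alpha_n(u)=h(a_n,\tau_n(\cdot,u))$.

## 4 Bounds on the Value of Information

The three lemmas of this section are deterministic and are proved in Appendix A. They show that an unexplored region keeps the value of information away from zero unless the posterior mean is large. We measure the remaining uncertainty by

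$$D_n(\theta)=\int\operatorname{Var}_n\big(G(x)-\bar G\big)\,\rho_A(dx),$$

which is nonincreasing in $n$. Let $\psi(t,\Delta)=E(tZ-\Delta)^+$. For $t,\Delta\ge0$, this is convex and nondecreasing in $t$ and nonincreasing in $\Delta$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $a_n(x;\theta),\ v_n(x;\theta)$ | posterior mean and variance of $G(x)$ given $\theta$ |
| $a_n(x)$ | posterior mean of $G(x)$ under the hyperprior |
| $V_n,\ \alpha_n$ | value of information given $\theta$, and acquisition function |
| $D_n(\theta)$ | average posterior variance of $G-\bar G$ given $\theta$ |
| $\mathcal K_\theta$ | RKHS of the prior kernel |
| $\rho$ | reference measure on $U$, with support $U_0$ |

**Lemma 1.** *For $a,b\in C(A)$,*

$$\psi(\tfrac12\operatorname{osc}b,\operatorname{osc}a)\le h(a,b)\le\|b\|,$$

*and $h(a,tb)\le|t|\,h(a,b)$ for $|t|\le1$. With $\varphi$ the standard normal density,*

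$$\psi(t,\Delta)\ge t\,\varphi(2+\Delta/t)\qquad(t>0,\ \Delta\ge0).\tag{8}$$

**Lemma 2.** *For every $\theta$ and every history,*

$$\int V_n(u;\theta)\,\rho(du)\ \ge\ \psi\Big(\frac{D_n(\theta)}{2S_\theta},\ \operatorname{osc}a_n(\cdot;\theta)\Big).$$

We call $\theta$ **local** if the following holds. For every open $O\subset U$ meeting $U_0$, and every finite set $N$ of points at which $\lambda(\cdot;\theta)=0$, there is $g\in\mathcal K_\theta$ that vanishes on $N$ and outside $O$, and for which $x\mapsto\int g(x,w)p(dw)$ is not constant.

We call a design $(u_i)$ **dense** if every open set meeting $U_0$ contains $u_i$ for infinitely many $i$.

**Lemma 3.** *If $\theta$ is local and the design is not dense, then $\inf_nD_n(\theta)>0$.*

## 5 Asymptotic Analysis for BQO

Let $x_N$ be an $H_N$-measurable maximizer of $a_N$. We say that a policy is **consistent** under $\pi$ if $G(x_N)\to\max_AG$ almost surely and in $L^1(P)$. Since $EG(x_N)=E\max_Aa_N$, this implies (2).

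We first state the result for the fully Bayesian algorithm, proved in Appendix C.1.

**Theorem 1.** *Let $\pi$ be any hyperprior with $E\|G\|<\infty$, and run fully Bayesian BQO.*

*(a) If $\pi$-almost every $\theta$ is local, the policy is consistent. Moreover, the design is almost surely dense, and $\|a_N-G\|\to0$ almost surely and in $L^1$.*

*(b) If $\pi$ is a point mass, the policy is consistent without the locality assumption.*

For estimated hyperparameters we need more structure. Write $\Sigma\preceq\Sigma'$ if $\Sigma'-\Sigma$ is positive semidefinite. The model is **regular** if $\Theta\subset\mathbb R^q$ is compact and there are $L<\infty$ and $\gamma\in(0,1]$ such that, for all $\theta,\theta'$ and with $\delta=|\theta-\theta'|$:

- **(R1)** $\Sigma_0(\cdot,\cdot;\theta)\preceq e^{L\delta}\Sigma_0(\cdot,\cdot;\theta')$ and $\lambda(\cdot;\theta)\le e^{L\delta}\lambda(\cdot;\theta')$.
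- **(R2)** For every $n$ and any $n$ points of $U$, some $g\in\mathcal K_\theta$ with $\|g\|_\theta\le Ln\delta$ agrees with $\mu_0(\cdot;\theta)-\mu_0(\cdot;\theta')$ at those points.
- **(R3)** $E_\theta(F(u)-F(u'))^2\le L|u-u'|^{2\gamma}$ for all $u,u'$.

These conditions allow the laws of $F$ for different $\theta$ to be mutually singular.

Call observation $i$ *redundant* if $s_{i-1}(u_i;\theta)=0$, which can happen only without noise. Let $L_n(\theta)$ be the Gaussian likelihood of the non-redundant observations among the first $n$. For a true value $\theta^*$ and $\beta\ge0$, define the set of plausible hyperparameters

$$\Theta_n^\beta=\{\theta:L_n(\theta)\ge n^{-\beta}L_n(\theta^*)\}.$$

Our only requirement on the fitting procedure is that, for some $\beta$,

$$\sum_{n\ge1}\frac{\pi_n(\Theta_n^\beta)}{n}=\infty\qquad P_{\theta^*}\text{-almost surely}.\tag{9}$$

**Proposition 1.** *In a regular model, (9) holds for each of the following choices of $\pi_n$.*

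*(i) A point mass at any $\hat\theta_n$ with $L_n(\hat\theta_n)\ge n^{-\beta}\sup_\Theta L_n$ for all large $n$. This includes maximum likelihood, and MAP estimation with a prior density bounded above and away from zero.*

*(ii) The posterior under a hyperprior satisfying $\pi(|\theta-\theta^*|\le\delta)\ge\delta^k$ for some $k$ and all small $\delta$.*

*(iii) The empirical measure of a fixed number $J\ge1$ of draws from that posterior.*

*It is enough to make one of these choices at regularly spaced iterations.*

Without a hyperprior $a_N$ is undefined, so we also specify a final recommendation that does not involve $\theta$. For each large $k$, cover $U_0\cap\{|w|\le k\}$ by $M_k<\infty$ open balls of radius $1/k$ centered in $U_0$. For $u$ in this set, take the first ball containing $u$, and let $\hat F_k(u)$ be the average of the first $k^4M_k$ observations made in that ball. Put

$$\hat G_k(x)=\int_{|w|\le k}\hat F_k(x,w)\,p(dw).$$

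At time $N$, take the largest $k\le N$ for which all these averages are available, and let $\hat x_N$ maximize $\hat G_k$ over a fixed finite $1/k$-net of $A$. If there is no such $k$, choose $\hat x_N$ arbitrarily. This step uses no additional evaluations.

**Theorem 2.** *Let the model be regular and let $\theta^*\in\Theta$ be local. Run BQO with weights $\pi_n$ satisfying (9), and with $\varepsilon_n=O(n^{-\kappa_0})$ for some $\kappa_0>0$. Then, $P_{\theta^*}$-almost surely, the design is dense and*

$$G(\hat x_N)\to\max_AG.$$

*If these hypotheses hold for $\pi$-almost every $\theta^*$, where $\pi$ is a hyperprior with $E\|G\|<\infty$, then all conclusions of Theorem 1(a), including (2), hold for this policy.*

Theorem 2 and Proposition 1 are proved in Appendix C.2. The next result, proved in Appendix B, shows that locality cannot simply be dropped from Theorem 1(a).

**Proposition 2.** *There is a model with $A=[0,1]$, $|W|=3$, $\lambda\equiv1$ and two equally likely values of $\theta$, each giving a centered prior with an isotropic $C^1$ kernel, in which BQO with exact maximization has $E\max_Aa_N=0$ for all $N$, while $E\max_AG>0$.*

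The moment-matched variant cannot fail in this way. The proof is in Appendix C.3.

**Theorem 3.** *Moment-matched BQO is consistent under every hyperprior for which*

$$Y:=1+\|G\|^2+\int\big(F(u)^2+\lambda(u;\theta)\big)\rho(du)$$

*is integrable.*

## 6 Examples

Let $A$ be a box with nonempty interior, and let the prior mean and noise variance be constants. Let $\mathrm M_\nu$ be the Matérn correlation function of smoothness $\nu>0$, and let $\Lambda$ be a positive diagonal matrix. Consider the kernels

$$\sigma^2\,\mathrm M_\nu(|\Lambda(u-u')|)\qquad\text{and}\qquad B_{ww'}\,\mathrm M_\nu(|\Lambda(x-x')|).\tag{10}$$

In the first, $\sigma>0$ and $W$ is any closed set. In the second, $W$ is finite and $B$ is positive definite. With $\nu=5/2$, these are the kernels used in the fully Bayesian experiments of Toscano-Palmerin and Frazier (2018).

**Proposition 3.** *Every such specification is local. Suppose also that $\nu$ is fixed, that the mean, $\Lambda$, and $\sigma$ or $B$ range over a compact set of admissible values, and that $\lambda$ is either always zero or ranges over a compact subset of $(0,\infty)$. Then the model is regular.*

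The proof is in Appendix D. Adding another kernel to (10) preserves locality, since it can only enlarge the RKHS. If $U$ is finite, every nonsingular prior with positive noise is local, as one sees by taking $g$ to be the indicator of a point.

## 7 Conclusions

For local kernels, the consistency of BQO, and hence of KG, does not require known hyperparameters. Without locality, averaging the value of information over hyperparameters can fail, and moment matching repairs the failure.

The results have three limits. They give no convergence rates. Theorem 2 concerns the sampling policy, followed by either the Bayes recommendation or local averaging; we have not proved convergence of the maximizer of the plug-in mean $a_N(\cdot;\hat\theta_N)$. Finally, the squared exponential kernel on a box is not local, so with unknown hyperparameters it is covered only by Theorem 3.

# Appendix

## A Proofs of Results in Section 4

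**Proof of Lemma 1.** The upper bound follows from $\max(a+bZ)\le\max a+\|b\||Z|$. For the lower bound, let $x_0$ maximize $a$, and choose $x_1$ with $|b(x_1)-b(x_0)|\ge\frac12\operatorname{osc}b$. Then

$$\max_A(a+bZ)-a(x_0)-b(x_0)Z\ \ge\ \big((b(x_1)-b(x_0))Z-\operatorname{osc}a\big)^+.$$

Take expectations and use the symmetry of $Z$. The map $t\mapsto h(a,tb)$ is even, convex and zero at $0$, which gives the scaling inequality. Finally, $\psi(t,\Delta)\ge tP(Z\ge1+\Delta/t)\ge t\varphi(2+\Delta/t)$. ∎

**Proof of Lemma 2.** We suppress $\theta$. Since $\int\operatorname{Cov}_n(G(x)-\bar G,\bar G)\rho_A(dx)=0$, Fubini's theorem gives

$$D_n=\int\operatorname{Cov}_n\big(G(x)-\bar G,F(x,w)\big)\,\rho(dx,dw).$$

At $u=(x,w)$ the integrand equals $s_n(u)\big[\tilde\sigma_n(x,u)-\int\tilde\sigma_n(\cdot,u)\,d\rho_A\big]$. Hence

$$D_n\le\int s_n(u)\operatorname{osc}\tilde\sigma_n(\cdot,u)\,\rho(du).\tag{11}$$

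Now use $s_n\le S_\theta$, the lower bound of Lemma 1, and Jensen's inequality in the first argument of $\psi$. ∎

**Proof of Lemma 3.** Let $O$ be an open set that meets $U_0$ and is visited finitely often. Write $\lambda_i=\lambda(u_i;\theta)$. Apply locality with $N=\{u_i\in O:\lambda_i=0\}$ to obtain $g$. Then $g(u_i)=0$ whenever $\lambda_i=0$, and

$$T:=\|g\|_\theta^2+\sum_{i:\lambda_i>0}g(u_i)^2/\lambda_i<\infty.$$

The function $f(x)=\int g(x,w)p(dw)-\int g\,d\rho$ is continuous and nonconstant, so $\int f^2d\rho_A>0$. For $c\in\mathbb R^n$, write $f(x)$ as the sum of $f(x)-\sum c_ig(u_i)$ and $\sum c_ig(u_i)$. By (4) and the Cauchy–Schwarz inequality,

$$f(x)^2\le T\Big[\operatorname{Var}_\theta\Big(G(x)-\bar G-\sum_{i\le n}c_iF(u_i)\Big)+\sum_{i\le n}c_i^2\lambda_i\Big].$$

Minimize over $c$, use (3), and integrate in $x$. This gives $D_n(\theta)\ge T^{-1}\int f^2d\rho_A$ for every $n$. ∎

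## B Illustration of Inconsistency without Locality

**Proof of Proposition 2.** Let $p$ be uniform on $\{1,2,3\}$ and let $\theta$ be uniform on $\{-1,1\}$. Let $f$ be an independent centered Matérn process on $[0,1]$ with $\nu=5/2$ and unit variance. Set

$$F(x,w)=b_wf(x),\qquad(b_1,b_2,b_3)=(2,-2,\theta).$$

Then $G=\theta f/3$, so $E\max_AG=\frac13E\max_Af>0$.

Let $k_n$ be the posterior covariance of $f$ given $\theta$. We have

$$\tilde\sigma_n(\cdot,(x,w);\theta)=\frac{\theta\,b_w\,k_n(\cdot,x)}{3\sqrt{b_w^2k_n(x,x)+1}}.$$

The function for $w=3$ is a multiple of the function for $w=1$, by a factor of absolute value

$$\sqrt{\frac{k_n(x,x)+1/4}{k_n(x,x)+1}}\le\sqrt{5/8}.$$

Lemma 1 gives $\alpha_n(x,3)\le\sqrt{5/8}\,\alpha_n(x,1)$. The noise is positive and $f$ is nonconstant, so (3) gives $D_n(\theta)>0$. Thus $\max\alpha_n>0$ by Lemma 2.

It follows that BQO never samples $w=3$. The history is then a function of $f$, the noise and the seeds, all of which are independent of $\theta$. Hence $a_N=E[\theta f/3\mid H_N]=0$. ∎

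A uniformly random initial design of size $n_0$ does not restore consistency, since it avoids $w=3$ with probability $(2/3)^{n_0}$.

## C Consistency of BQO

We use the martingale convergence theorem in the following form (Pisier, 2016, Chapter 1). If $X$ takes values in a separable Banach space and $E\|X\|^j<\infty$ with $j\in\{1,2\}$, then $E[X\mid H_n]\to E[X\mid H_\infty]$ in norm, almost surely and in $L^j$.

### C.1 Consistency of Fully Bayesian BQO

**Proof of Theorem 1.** Given $H_n$, the point $u_{n+1}$ is independent of $\theta$, and $\theta$ has law $\pi_n$. By (5) and (6),

$$E\alpha_n(u_{n+1})=EV_n(u_{n+1};\theta)=E\max_Aa_{n+1}(\cdot;\theta)-E\max_Aa_n(\cdot;\theta).$$

These terms are nonnegative and sum to at most $2E\|G\|$, so they tend to zero. By (7),

$$E\int V_n(u;\theta)\,\rho(du)=E\int\alpha_n\,d\rho\to0.$$

Fatou's lemma gives $\liminf_n\int V_n(u;\theta)\rho(du)=0$ almost surely.

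Also, $\|a_n(\cdot;\theta)\|\le E[\|G\|\mid\theta,H_n]$, and the right side is a convergent martingale. So $\sup_n\operatorname{osc}a_n(\cdot;\theta)<\infty$ almost surely. Lemma 2, inequality (8) and the monotonicity of $D_n$ now give $D_n(\theta)\to0$ almost surely.

In case (a), the design is almost surely dense by Lemma 3. Lemma 4 shows that $G$ is $H_\infty$-measurable, and Lemma 5 completes the proof.

In case (b), dominated convergence gives

$$E\int\big(G(x)-\bar G-E[G(x)-\bar G\mid H_n]\big)^2\rho_A(dx)=ED_n\to0.$$

Since $G$ is continuous and $\rho_A$ has full support, $G-\bar G$ is $H_\infty$-measurable. Lemma 5 applies again. ∎

Here and below, measurability is understood up to null sets.

**Lemma 4.** *For every policy and every $\theta$, we have $\|\hat G_k-G\|\to0$ and $G(\hat x_N)\to\max_AG$, $P_\theta$-almost surely on the event that the design is dense.*

*Proof.* Put $N_k=k^4M_k$ and fix a ball of stage $k$. Whether $u_i$ is among the first $N_k$ points in this ball is decided before $e_i$ is drawn. The sum of the corresponding noise terms is therefore the limit of a martingale with second moment at most $S_\theta^2N_k$. By Chebyshev's inequality, the probability that this sum exceeds $N_k/k$ in absolute value for some ball of stage $k$ is at most

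$$M_kS_\theta^2k^2/N_k=S_\theta^2/k^2.$$

By the Borel–Cantelli lemma, this happens for only finitely many $k$.

Let $\omega_k(w)=\sup\{|F(u')-F(x,w)|:x\in A,\ u'\in U,\ |u'-(x,w)|\le2/k\}$. If the design is dense, every average is eventually available, and for large $k$,

$$\|\hat G_k-G\|\le\frac1k+\int\omega_k\,dp+\int_{|w|>k}F^*\,dp.$$

Continuity of $F$ gives $\omega_k\to0$ pointwise, and $\omega_k\le2F^*$. So the right side tends to zero. The stage used at time $N$ tends to infinity, and the second claim follows from the continuity of $G$. ∎

**Lemma 5.** *Suppose $E\|G\|<\infty$. If $G-\bar G$ is $H_\infty$-measurable, the policy is consistent. If $G$ is $H_\infty$-measurable, then also $\|a_N-G\|\to0$ almost surely and in $L^1$.*

*Proof.* Martingale convergence in $C(A)$ gives $a_N\to E[G\mid H_\infty]$ almost surely and in $L^1$. This proves the second claim. Under the first hypothesis, $G-E[G\mid H_\infty]=\bar G-E[\bar G\mid H_\infty]$ is constant in $x$. Hence $\operatorname{osc}(a_N-G)\to0$ in both senses. Finally, $0\le\max_AG-G(x_N)\le\operatorname{osc}(a_N-G)$. ∎

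### C.2 Consistency of BQO with Estimated Hyperparameters

In this subsection the model is regular, and $C$ denotes constants depending only on the model. By (R1), $S:=\sup_\theta S_\theta$ is finite. For $z=(x,\theta)$ and $z'=(x',\theta')$, put

$$\operatorname{dist}(z,z')=|x-x'|^\gamma+|\theta-\theta'|.$$

With $r=d/\gamma+q$, the space $A\times\Theta$ has an $\eta$-net of size at most $C\eta^{-r}$ for every $\eta\in(0,1]$. We abbreviate $a_n(z)=a_n(x;\theta)$ and $v_n(z)=v_n(x;\theta)$, and define

$$\bar\sigma_n=\sup_{x,\theta}|\tilde\sigma_n(x,u_{n+1};\theta)|.$$

Lemmas 6–8 below hold for every policy.

**Proof of Theorem 2.** Fix $0<\kappa<\min\{\kappa_0,1/(2r+2)\}$. By Lemma 1, $\alpha_n(u_{n+1})\le\bar\sigma_n$. Multiply (7) by $n^{\kappa-1}$, take expectations under $P_{\theta^*}$, and sum. Lemma 7 shows that

$$\sum_{n\ge1}n^{\kappa-1}\int\alpha_n\,d\rho<\infty\qquad P_{\theta^*}\text{-almost surely}.\tag{12}$$

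Consider an outcome at which (9), (12) and the conclusion of Lemma 8 hold, and suppose that the design is not dense. By Lemma 3 and Lemma 6(b), there is $t>0$ with $D_n(\theta)\ge2St$ for all $n$ and $\theta$. By Lemma 8, there are $\Delta_n=o(\sqrt{\log n})$ with $\operatorname{osc}a_n(\cdot;\theta)\le\Delta_n$ for all $\theta\in\Theta_n^\beta$. Lemma 2 and (8) give, for large $n$,

$$\int\alpha_n\,d\rho\ \ge\ \pi_n(\Theta_n^\beta)\,t\,\varphi(2+\Delta_n/t)\ \ge\ \pi_n(\Theta_n^\beta)\,n^{-\kappa}.$$

Together with (12), this contradicts (9). So the design is almost surely dense, and Lemma 4 gives $G(\hat x_N)\to\max_AG$.

For the last statement, integrate over $\theta^*\sim\pi$. The design is $P$-almost surely dense, so Lemmas 4 and 5 apply as in Theorem 1(a). ∎

**Lemma 6.**

*(a) Redundancy does not depend on $\theta$. On $H_n$ the laws $P_\theta$ are equivalent, with $dP_\theta/dP_{\theta'}=L_n(\theta)/L_n(\theta')$.*

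*(b) For every design and every $n$, $|v_n(z)-v_n(z')|\le C\operatorname{dist}(z,z')$ and $D_n(\theta')\le CD_n(\theta)$.*

*(c) $P_{\theta^*}$-almost surely, for all large $n$ and all $z,z'$,*

$$|\log L_n(\theta)-\log L_n(\theta')|\le Cn^2|\theta-\theta'|,\qquad|a_n(z)-a_n(z')|\le Cn\operatorname{dist}(z,z')^{1/2}.$$

*Proof.* Let $\delta=|\theta-\theta'|$. By (R1), replacing $\theta$ by $\theta'$ changes each variance on the right of (3) by a factor of at most $e^{L\delta}$.

(a) Observation $i$ is redundant exactly when some $c^Ty_{1:i}$ with $c_i=1$ has zero variance, the points being treated as fixed. That combination then has zero variance for every $\theta$. Its mean does not depend on $\theta$, by (R2) and (4). So a redundant observation is the same function of the earlier ones under every $P_\theta$. Every other observation has a positive Gaussian predictive density, and the product of these densities is $L_n(\theta)$. The conditional laws of the seeds and design points do not involve $\theta$. This proves (a).

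(b) The comparison of variances gives $v_n(x;\theta)\le e^{L\delta}v_n(x;\theta')$, and likewise for $D_n$. Also $v_n\le S^2$, and (R3) gives

$$\big|v_n(x;\theta)^{1/2}-v_n(x';\theta)^{1/2}\big|\le\operatorname{Var}_\theta\big(G(x)-G(x')\big)^{1/2}\le C|x-x'|^\gamma.$$

These facts imply (b).

(c) Delete the redundant observations. The prior covariance matrix $A_n(\theta)$ of the remaining vector $y$, with its points treated as fixed, is invertible. Let $y^\theta$ be $y$ minus its prior mean under $\theta$, and put $|t|_\theta=(t^TA_n(\theta)^{-1}t)^{1/2}$. Condition (R1), and condition (R2) combined with (4), give

$$|t|_\theta\le e^{L\delta/2}|t|_{\theta'},\qquad|y^\theta-y^{\theta'}|_\theta\le Ln\delta.\tag{13}$$

We have $|y^{\theta^*}|_{\theta^*}^2=\sum_{i\le n}Z_i^2$, where the $Z_i$ are the standardized prediction errors under $\theta^*$. By the Borel–Cantelli lemma, $Z_i^2\le i$ for all large $i$. Thus $|y^{\theta^*}|_{\theta^*}\le n$ for all large $n$. For such $n$, (13) yields

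$$\sup_\theta|y^\theta|_\theta\le Cn,\qquad\big||y^\theta|_\theta-|y^{\theta'}|_{\theta'}\big|\le Cn\delta.$$

Up to a constant, $-2\log L_n(\theta)=|y^\theta|_\theta^2+\log\det A_n(\theta)$. By (R1), the log-determinant changes by at most $Ln\delta$. The first inequality of (c) follows.

For the second, fix $x$. Let $Q_\theta(c)=\operatorname{Var}_\theta(G(x)-c^Ty)$, with minimizer $c_\theta$. Then

$$Q_\theta(c)=v_n(x;\theta)+(c-c_\theta)^TA_n(\theta)(c-c_\theta).$$

Taking $c=0$ gives $c_\theta^TA_n(\theta)c_\theta\le S^2$. Taking $c=c_{\theta'}$ gives

$$(c_{\theta'}-c_\theta)^TA_n(\theta)(c_{\theta'}-c_\theta)\le e^{L\delta}v_n(x;\theta')-v_n(x;\theta)\le C\delta.$$

Now decompose

$$a_n(x;\theta)-a_n(x;\theta')=\big[a_0(x;\theta)-a_0(x;\theta')\big]+(c_\theta-c_{\theta'})^Ty^\theta+c_{\theta'}^T(y^\theta-y^{\theta'}).$$

In absolute value, the first term is at most $SL\delta$, by (R2) for a single point and (4). By Cauchy–Schwarz, the other two are at most $Cn\sqrt\delta$ and $SLn\delta$.

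Finally, apply the same representation to $X=G(x)-G(x')$. Its minimizing weights $c$ satisfy $c^TA_n(\theta)c\le\operatorname{Var}_\theta X$, so by (R3),

$$|a_n(x;\theta)-a_n(x';\theta)|\le|E_\theta X|+(\operatorname{Var}_\theta X)^{1/2}|y^\theta|_\theta\le Cn|x-x'|^\gamma.$$

Since $\operatorname{dist}$ is bounded, (c) follows. ∎

**Lemma 7.** *If $0<\kappa<1/(2r+2)$, then $\sum_{n\ge1}n^{\kappa-1}\bar\sigma_n$ is bounded by a constant that does not depend on the design.*

*Proof.* Let $\mathcal N$ be an $\eta$-net of $A\times\Theta$ of size at most $C\eta^{-r}$. By (5) and Lemma 6(b),

$$\bar\sigma_n^2=\sup_z\big[v_n(z)-v_{n+1}(z)\big]\le\sum_{z\in\mathcal N}\big[v_n(z)-v_{n+1}(z)\big]+C\eta.$$

Summing over $n<N$ gives at most $C\eta^{-r}+CN\eta$. Take $\eta=N^{-1/(r+1)}$ and apply Cauchy–Schwarz to get

$$\sum_{n<N}\bar\sigma_n\le CN^{1-1/(2r+2)}.$$

The block $2^j\le n<2^{j+1}$ therefore contributes at most $C2^{j(\kappa-1/(2r+2))}$ to the series. These bounds are summable. ∎

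**Lemma 8.** *For every $\theta^*\in\Theta$ and $\beta\ge0$,*

$$\sup_{\theta\in\Theta_n^\beta}\|a_n(\cdot;\theta)\|=o\big(\sqrt{\log n}\big)\qquad P_{\theta^*}\text{-almost surely}.$$

*Proof.* Put $M^2=2(3r+\beta+3)$. Fix an integer $m$, a rational $\epsilon>0$ and a point $z=(x,\theta)$. By (5), for each real $t$,

$$\exp\Big(t\big[a_n(z)-a_m(z)\big]-\tfrac{t^2}{2}\big[v_m(z)-v_n(z)\big]\Big),\qquad n\ge m,$$

is a $P_\theta$-martingale with mean one. Consider the $H_n$-measurable event

$$\mathcal E_n(z)=\Big\{|a_n(z)-a_m(z)|>M\sqrt{\epsilon\log n},\quad v_m(z)-v_n(z)\le\epsilon\Big\}.$$

Markov's inequality with $t=\pm M\sqrt{(\log n)/\epsilon}$ gives $P_\theta(\mathcal E_n(z))\le2n^{-M^2/2}$. By Lemma 6(a), this bound transfers to the true law wherever $\theta$ is plausible:

$$P_{\theta^*}\big(\mathcal E_n(z)\cap\{\theta\in\Theta_n^{\beta+1}\}\big)\le n^{\beta+1}P_\theta(\mathcal E_n(z))\le2n^{-3r-2}.\tag{14}$$

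Let $\mathcal N_n$ be a deterministic $n^{-3}$-net of $A\times\Theta$ with at most $Cn^{3r}$ points. The bounds (14) are summable over $z\in\mathcal N_n$ and $n\ge m$. So, almost surely and simultaneously for all $m$ and rational $\epsilon$, only finitely many of these events occur. Fix such an outcome at which Lemma 6(c) also holds, and fix a rational $\epsilon>0$.

The functions $v_n$ decrease pointwise. By Lemma 6(b) they are equicontinuous on the compact set $A\times\Theta$, so they converge uniformly. Choose $m$ such that $v_m-v_n\le\epsilon$ everywhere for all $n\ge m$. Take $m$ large enough that Lemma 6(c) applies to it, so that $\sup_z|a_m(z)|<\infty$.

Let $n$ be large, and let $z=(x,\theta)$ with $\theta\in\Theta_n^\beta$. Choose $z'=(x',\theta')\in\mathcal N_n$ within distance $n^{-3}$ of $z$. Lemma 6(c) gives

$$L_n(\theta')\ge e^{-C/n}L_n(\theta)\ge n^{-\beta-1}L_n(\theta^*),\qquad|a_n(z)-a_n(z')|\le Cn^{-1/2}.$$

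Thus $\theta'\in\Theta_n^{\beta+1}$, and so $\mathcal E_n(z')$ does not occur. Its variance condition holds by the choice of $m$. Hence

$$|a_n(z)|\le\sup_{z''}|a_m(z'')|+M\sqrt{\epsilon\log n}+Cn^{-1/2}.$$

The supremum in the lemma, divided by $\sqrt{\log n}$, therefore has limit superior at most $M\sqrt\epsilon$. Since $M$ does not depend on $\epsilon$, the lemma follows. ∎

**Proof of Proposition 1.** In case (i), $\pi_n(\Theta_n^\beta)=1$ for large $n$.

In case (ii), Lemma 6(c) shows that, for large $n$, $L_n(\theta)\ge L_n(\theta^*)/2$ whenever $|\theta-\theta^*|\le n^{-3}$. With $\beta=3k+2$, the posterior mass outside $\Theta_n^\beta$ is then at most

$$\frac{n^{-\beta}L_n(\theta^*)}{\int L_n\,d\pi}\le2n^{3k-\beta}=2n^{-2}.$$

In case (iii), this bound and the conditional Borel–Cantelli lemma show that all $J$ draws eventually lie in $\Theta_n^\beta$.

In each case $\pi_n(\Theta_n^\beta)\to1$ along the iterations at which the choice is made. The sum of $1/n$ diverges along every arithmetic progression, so (9) holds. ∎

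### C.3 Consistency of Moment-Matched BQO

**Proof of Theorem 3.** Let $\zeta_{n+1}$ be $y_{n+1}$ standardized by its mean and variance given $(H_n,u_{n+1})$ under $P$. Set it to zero when $\bar s_n(u_{n+1})\in\{0,\infty\}$. It is $H_{n+1}$-measurable, with conditional mean zero and conditional variance at most one. By the tower property,

$$\tau_n(x,u_{n+1})=E\big[G(x)\zeta_{n+1}\mid H_n,u_{n+1}\big]=E\big[(a_{n+1}(x)-a_n(x))\zeta_{n+1}\mid H_n,u_{n+1}\big].$$

Lemma 1, Cauchy–Schwarz and martingale convergence in $L^2$ give

$$E\alpha_n(u_{n+1})\le\big(E\|a_{n+1}-a_n\|^2\big)^{1/2}\to0.$$

By (7) and Fatou's lemma, $\liminf_n\int\alpha_n\,d\rho=0$ almost surely.

Let $R^2=\sup_nE[Y\mid H_n]$, which is almost surely finite. Then $\|a_n\|\le R$, $\|\tau_n(\cdot,u)\|\le R$ and $\int\bar s_n^2\,d\rho\le R^2$. For $n\le\infty$, define

$$\bar D_n=\int\operatorname{Var}\big(G(x)-\bar G\mid H_n\big)\,\rho_A(dx).$$

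The derivation of (11) uses only second moments, so $\bar D_n\le\int\bar s_n(u)\operatorname{osc}\tau_n(\cdot,u)\,\rho(du)$. By Cauchy–Schwarz,

$$\bar D_n^2\le2R^3\int\operatorname{osc}\tau_n(\cdot,u)\,\rho(du).$$

Lemma 1 and Jensen's inequality now give

$$\int\alpha_n\,d\rho\ge\psi\big(\bar D_n^2/(4R^3),\,2R\big).$$

By (8), $\liminf_n\bar D_n=0$ almost surely. Martingale convergence, applied to $\int(G-\bar G)^2d\rho_A$ and to $G$, shows that $\bar D_n\to\bar D_\infty$. Hence $\bar D_\infty=0$, and $G-\bar G$ is $H_\infty$-measurable. Lemma 5 completes the proof. ∎

## D The Matérn Case

**Proof of Proposition 3.** The first kernel in (10) has spectral density

$$C_{\nu,d+\ell}\,\sigma^2(\det\Lambda)^{-1}\big(2\nu+|\Lambda^{-1}\xi|^2\big)^{-\nu-(d+\ell)/2},\qquad \xi\in\mathbb R^{d+\ell}.\tag{15}$$

Its RKHS consists of the restrictions to $U$ of the Sobolev space of order $\nu+(d+\ell)/2$ on $\mathbb R^{d+\ell}$ (Wendland, 2005, Chapter 10). In particular, it contains the restrictions of all smooth compactly supported functions.

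Let $O$ and $N$ be as in the definition of locality. Since $A$ has no isolated points, there is $(x_0,w_0)\in(O\cap U_0)\setminus N$. Take a smooth $g\ge0$ that is positive there and is supported in a small ball. Choose the ball so that it misses $N$, its intersection with $U$ lies in $O$, and its projection does not cover $A$. Then $\int g(x,w)p(dw)$ is positive at $x_0$ and zero at some other $x$. This proves locality.

Now fix $\nu$ and restrict the parameters as stated.

- The logarithm of (15) is Lipschitz in $(\sigma,\Lambda)$, uniformly in $\xi$. Together with the restriction on $\lambda$, this gives (R1).
- For $\gamma=\min(\nu,1)/2$, the density (15) has a uniformly bounded moment of order $2\gamma$. Since $1-\cos t\le2|t|^{2\gamma}$, this gives (R3).
- Take a smooth compactly supported function whose integer translates sum to one. Given $n$ points, add the translates that are nonzero at one of them. There are at most $Cn$ of these, and by stationarity each has RKHS norm at most $C$. Their sum equals one at the $n$ points. Multiplying by the difference of the two constant means gives (R2).

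For the second kernel in (10), recall that products of positive semidefinite kernels are positive semidefinite. Hence $B\preceq tB'$ implies the same ordering of the corresponding kernels. The RKHS is therefore, with an equivalent norm, the one for $B=I$. That space consists of the functions $g$ for which every $g(\cdot,w)$ lies in the Matérn RKHS on $A$. On a compact set of positive definite matrices we also have $B\preceq e^{C|B-B'|}B'$. Applying the preceding arguments in the variable $x$, for each $w$, proves locality and regularity. ∎
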